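# A Short Analysis of Explore Twice then Commit

Claude

*Autonomous unpublished manuscript*

## Abstract

Explore Twice then Commit (E2TC) is Terekhov's algorithm for contextual bandits with a pre-trained neural network. It fits the last layer by Ridge regression and then fine-tunes all weights by preconditioned stochastic gradient descent (SGD). Its main guarantee says that the weights enter a convex basin of the risk, remain there, and reach a small suboptimality gap. We give a short, self-contained proof of this theorem, with its original hypotheses and constants. The Ridge stage is handled by one inner product with the normal equation, and the SGD stage by one telescoping sum. The only concentration tool is Hoeffding's inequality for vector martingales, whose proof we include. The argument also gives an explicit length for the first stage, lowers the failure probability from $10\delta$ to $6\delta$, and removes the factor $d$ from the misspecification term.

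## 1 Introduction

A pre-trained network is useful only if the learner can turn it into a good starting point for a new task. Its last layer has to be learned from scratch, and a poor choice can place the weights in a region where gradient descent has no guarantees. Terekhov [12] studies this problem for contextual bandits whose risk is convex near the true weights. The main result of that thesis, Theorem 5.1, shows that E2TC finds this *convex basin* and learns inside it. The regret bound for the full algorithm is derived from it.

The proof in [12] analyzes the Ridge estimate twice. The first analysis, in the population norm, uses the random design theorem of Hsu, Kakade and Zhang [6] and three spectral lemmas. The second, in the empirical norm, uses a covering of the sphere. The SGD trajectory is then followed in three different norms, with a matrix concentration bound, two iterated-logarithm martingale bounds, and one more martingale bound for the risk.

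Our proof runs both stages in the empirical norm, which is the one the algorithm itself uses. In this norm, the Ridge error is bounded by the Cauchy–Schwarz inequality, and the sum that bounds the risk of SGD also keeps it in the basin. We then need one comparison between the empirical and population norms. Since the basin lies in a bounded domain, a crude Frobenius norm estimate is enough.

Section 2 recalls the model and the algorithm. Sections 3 and 4 treat the two stages of exploration, with one lemma each. Section 5 states the main theorem and derives a regret bound. The check of the theorem's constants and the proof of the concentration inequality are in the appendix.

### 1.1 Related Work

We know of no proof of the theorem other than the one in [12]. We keep its idea of proving containment by induction over the SGD steps. Our potential $V$ also appears there, in the final step that bounds the risk. We use none of its lemmas.

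Treating the empirical covariance as an average of Hilbert space vectors is a standard device in Ridge regression, used by Caponnetto and De Vito [1] and by Smale and Zhou [11]. Mourtada and Rosasco [8] give an elementary analysis of random design Ridge regression. It holds in expectation for well-specified models, so it does not cover the present case. It is also known that bounding the misspecification term sample by sample loses a factor of $\sqrt d$. See Zanette et al. [13] and the discussion in [3, Appendix G].

The telescoping argument for averaged SGD is classical [9]. Gorbunov, Danilova and Gasnikov [5] combine a truncated martingale with an induction to keep the iterates in a ball. Carmon and Hinder [2] derive both localization and a suboptimality bound from a single martingale event, and Ko and Li [7] use stopped processes under local convexity. Section 4 applies these ideas in the metric of the preconditioner. Our contribution is to show that these elementary tools give the whole theorem.

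## 2 The bandit problem and the algorithm

### 2.1 Problem Formulation

The model and the five assumptions are those of [12]. In round $t$, the learner sees features $X_{t,1},\dots,X_{t,K}$, chooses an action $A_t$, and receives its reward. Rewards are predicted by $f_\omega(x)=w^\top\varphi_\theta(x)$, where $\omega=(w,\theta)\in\mathbb R^d\times\mathbb R^{d_0}$. Pre-trained weights $\theta_0$ are given. We write $\|x\|_M^2=x^\top Mx$.

**Assumption 1 (Contexts).** The tuples $(X_{t,1},\dots,X_{t,K})$ are i.i.d., and every $X_{t,a}$ has the law of one random variable $X$.

**Assumption 2 (Realizability).** For some $\omega^*=(w^*,\theta^*)$, action $a$ has reward $f_{\omega^*}(X_{t,a})+\eta_t$. The $\eta_t$ are i.i.d., centered, and independent of the features.

**Assumption 3 (Regularity).** Let $\mathcal B_w,\mathcal B_\theta$ be the closed balls of radii $B_w,B_\theta$ about the origin. Then $\omega^*\in\mathcal B_w\times\mathcal B_\theta$ and $|\eta_t|\le B_\eta$. The map $\theta\mapsto\varphi_\theta(x)$ is differentiable. On $\mathcal B_\theta$, its norm is at most $B_\varphi$ and its Jacobian has operator norm at most $L_\varphi$.

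The regret is the expectation of $\sum_{t\le T}(\max_a f_{\omega^*}(X_{t,a})-f_{\omega^*}(X_{t,A_t}))$. The risk is $\mathfrak R(\omega)=\mathbb E(f_\omega(X)-r)^2$, where $r$ is the reward of $X$. Its suboptimality gap is
$$
\mathfrak R(\omega)-\mathfrak R(\omega^*)=\mathbb E\big(f_\omega(X)-f_{\omega^*}(X)\big)^2\ge0 .
$$
The pre-trained weights enter through
$$
\Sigma_0=\mathbb E\,\varphi_{\theta_0}(X)\varphi_{\theta_0}(X)^\top,\qquad
\varepsilon_0^2=\mathbb E\big(w^{*\top}(\varphi_{\theta_0}(X)-\varphi_{\theta^*}(X))\big)^2,\qquad
\varepsilon_\theta=\|\theta_0-\theta^*\| .
$$

**Assumption 4 (Convex basin).** For some $0<\varepsilon_c<1$, the risk is convex on
$$
\mathcal C=\big\{(w,\theta):\ \|w-w^*\|_{\Sigma_0}^2+\|\theta-\theta^*\|^2<\varepsilon_c^2\big\}\subset\mathcal B_w\times\mathcal B_\theta .
$$

**Assumption 5 (Pre-trained weights).** $2\varepsilon_0^2d+\varepsilon_\theta^2<\varepsilon_c^2$.

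Assumptions 1–4 are in force throughout. Outside Theorem 5.1, we replace Assumption 5 by the weaker condition $\varepsilon_0^2+\varepsilon_\theta^2<\varepsilon_c^2$. This already gives $(w^*,\theta_0)\in\mathcal C$, so $\|\varphi_{\theta_0}\|\le B_\varphi$.

The basin is symmetric about $\omega^*$. If $\omega^*+(x,z)\in\mathcal C$, then $2\|x\|\le\|w^*+x\|+\|w^*-x\|\le2B_w$, and similarly for $z$. Hence
$$
\|w-w^*\|\le B_w\quad\text{and}\quad\|\theta-\theta^*\|\le B_\theta\qquad\text{on }\mathcal C. \tag{2.1}
$$
By scaling, and because $\|x\|_{\Sigma_0}\le B_\varphi\|x\|$,
$$
\varepsilon_c\|x\|\le B_w\|x\|_{\Sigma_0}\ \text{ for all }x,\qquad \varepsilon_c\le B_\theta,\qquad \varepsilon_c\le B_wB_\varphi . \tag{2.2}
$$

In particular, the inclusion in Assumption 4 makes $\Sigma_0$ nonsingular, although the informal discussion in [12] allows for a nullspace. The inclusion is part of the assumption as stated there, and the original proof uses it to discard the projections. Appendix A.2 shows that the theorem is false without it.

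### 2.2 Algorithm

E2TC plays uniformly random actions for $T_1+T_2$ rounds, so the resulting feature–reward pairs are i.i.d. From the first $T_1$ pairs $(X_t,r_t)$, with $\varphi_t=\varphi_{\theta_0}(X_t)$, it computes
$$
\widehat\Sigma_0=\frac1{T_1}\sum_t\varphi_t\varphi_t^\top,\qquad
\widehat\Sigma_\lambda=\widehat\Sigma_0+\lambda I,\qquad
w_0=\widehat\Sigma_\lambda^{-1}\frac1{T_1}\sum_t r_t\varphi_t .
$$
It then starts from $\omega_1=(w_0,\theta_0)$ and makes $T_2$ steps
$$
w_{t+1}=\Pi_{\mathcal B_w}\big(w_t-\zeta\widehat\Sigma_\lambda^{-1}v_t^w\big),\qquad
\theta_{t+1}=\Pi_{\mathcal B_\theta}\big(\theta_t-\zeta v_t^\theta\big).
$$
Here $\lambda,\zeta>0$, $\Pi$ is the Euclidean projection, and $v_t=(v_t^w,v_t^\theta)$ is the gradient at $\omega_t$ of the squared error on a fresh pair. In the remaining rounds, the algorithm acts greedily with respect to $f_{\bar\omega}$, where $\bar\omega=T_2^{-1}\sum_{t=1}^{T_2}\omega_t$.

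Whenever $\omega_t\in\mathcal C$, Assumption 3 gives
$$
\|v_t^w\|\le D_w:=(4B_wB_\varphi+2B_\eta)B_\varphi,\qquad
\|v_t^\theta\|\le D_\theta:=(4B_wB_\varphi+2B_\eta)L_\varphi B_w ,
$$
and the conditional mean of $v_t$ is $\nabla\mathfrak R(\omega_t)$ by dominated convergence.

Fix $\delta\in(0,1)$ and put $\ell=\log(1/\delta)$. We will use the following inequality three times (Lemma A.1). Martingale differences $\xi_1,\dots,\xi_n$ in a Euclidean space with $\|\xi_t\|\le c$ satisfy
$$
\max_{t\le n}\|\xi_1+\dots+\xi_t\|\le c\sqrt{2n\ell}\qquad\text{with probability at least }1-2\delta. \tag{2.3}
$$

## 3 Estimating the last layer

The error of $w_0$ comes from sampling, misspecification and regularization. We measure these by
$$
\rho=B_wD_w\sqrt{\frac{2\ell}{T_1}},\qquad
\gamma=\frac{\rho}{2\varepsilon_c^2},\qquad
\hat\varepsilon=\varepsilon_0+\frac{2\rho}{\varepsilon_c},\qquad
\varepsilon_\lambda=\sqrt\lambda\,\|w^*\| .
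$$

**Lemma 3.1 (Ridge error in the empirical norm).** *Suppose that $\rho\le\varepsilon_c^2/4$. Then $\hat\varepsilon^2\le\varepsilon_0^2+5\rho$, and with probability at least $1-4\delta$,*
$$
\|x\|_{\widehat\Sigma_0}^2\ge(1-\gamma)\|x\|_{\Sigma_0}^2\quad\text{for all }x, \tag{3.1}
$$
$$
\|w_0-w^*\|_{\widehat\Sigma_\lambda}^2\le\hat\varepsilon^2+\varepsilon_\lambda^2,\qquad
\|w_0-w^*\|_{\widehat\Sigma_0}^2\le\hat\varepsilon^2+\tfrac12\varepsilon_\lambda^2 . \tag{3.2}
$$

The proof compares $w_0$ directly with $w^*$ and treats noise and misspecification as one residual. No population minimizer or eigenbasis is needed.

*Proof.* The bound on $\hat\varepsilon^2$ follows by expanding the square, since $\varepsilon_0\le\varepsilon_c$.

Let $y_t=r_t-w^{*\top}\varphi_t$, $\hat b=T_1^{-1}\sum_ty_t\varphi_t$ and $b=\mathbb E\hat b$. We have $\|y_t\varphi_t\|\le D_w/2$ and $\|\varphi_t\varphi_t^\top\|_F\le B_\varphi^2\le D_w/(4B_w)$. Centering at most doubles these bounds. By (2.3), with probability at least $1-4\delta$,
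$$
\|\hat b-b\|\le\frac{\rho}{B_w},\qquad \|\widehat\Sigma_0-\Sigma_0\|_F\le\frac{\rho}{2B_w^2}.
$$
The second inequality and (2.2) give (3.1).

The noise does not contribute to $b$, so $b^\top x\le\varepsilon_0\|x\|_{\Sigma_0}$ by Cauchy–Schwarz. Therefore, for all $x$,
$$
\hat b^\top x\le\Big(\varepsilon_0+\frac\rho{\varepsilon_c}\Big)\|x\|_{\Sigma_0}
\le(1-\gamma)\,\hat\varepsilon\,\|x\|_{\Sigma_0}
\le\hat\varepsilon\,\|x\|_{\widehat\Sigma_0}.
$$
The three steps use (2.2), $\hat\varepsilon\le2\varepsilon_c$ and (3.1), respectively.

Put $u=w_0-w^*$, $p=\|u\|_{\widehat\Sigma_0}$ and $q=\sqrt\lambda\|u\|$. The definition of $w_0$ reads $\widehat\Sigma_\lambda u=\hat b-\lambda w^*$. Taking the inner product with $u$,
$$
p^2+q^2\le\hat\varepsilon p+\varepsilon_\lambda q .
$$
The right side is at most $(\hat\varepsilon^2+\varepsilon_\lambda^2)^{1/2}(p^2+q^2)^{1/2}$, which gives the first bound in (3.2). It is also at most $\frac12\hat\varepsilon^2+\frac12p^2+\frac14\varepsilon_\lambda^2+q^2$, which gives the second. $\square$

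## 4 Preconditioned SGD in a convex basin

We follow the trajectory with the potential
$$
V(\omega)=\|w-w^*\|_{\widehat\Sigma_\lambda}^2+\|\theta-\theta^*\|^2 .
$$
Its total increase will be at most
$$
H=\zeta^2T_2\Big(\frac{D_w^2}{\lambda}+D_\theta^2\Big)+4\zeta G\sqrt{2T_2\ell},\qquad\text{where }G=B_wD_w+B_\theta D_\theta .
$$

**Lemma 4.1 (Containment and convergence).** *Condition on a first stage for which (3.1) holds and*
$$
V(\omega_1)+H<\varepsilon_c^2-\rho/2 . \tag{4.1}
$$
*With probability at least $1-2\delta$, all iterates lie in $\mathcal C$ and*
$$
\mathfrak R(\bar\omega)-\mathfrak R(\omega^*)\le\frac{V(\omega_1)+H}{2\zeta T_2}.
$$

Both claims come from inequality (4.2) below. Its left side has two nonnegative terms, and each claim is obtained by dropping one of them.

*Proof.* The right side of (4.1) equals $(1-\gamma)\varepsilon_c^2$. By (3.1), every $\omega$ with $V(\omega)\le V(\omega_1)+H$ therefore lies in $\mathcal C$. This includes $\omega_1$.

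Set $\xi_t=(\omega_t-\omega^*)^\top(\nabla\mathfrak R(\omega_t)-v_t)$ if $\omega_t\in\mathcal C$, and $\xi_t=0$ otherwise. These are martingale differences, and $|\xi_t|\le2G$ by (2.1). By (2.3), with probability at least $1-2\delta$ all their partial sums are at most $2G\sqrt{2T_2\ell}$. We work on this event.

Let $\omega'_{t+1}$ be the result of step $t$ before projection, and let $g_t=\mathfrak R(\omega_t)-\mathfrak R(\omega^*)\ge0$. If $\omega_t\in\mathcal C$, convexity gives $(\omega_t-\omega^*)^\top v_t\ge g_t-\xi_t$, so
$$
\begin{aligned}
V(\omega'_{t+1})&=V(\omega_t)-2\zeta(\omega_t-\omega^*)^\top v_t+\zeta^2\big(\|v_t^w\|_{\widehat\Sigma_\lambda^{-1}}^2+\|v_t^\theta\|^2\big)\\
&\le V(\omega_t)-2\zeta g_t+2\zeta\xi_t+\zeta^2\big(D_w^2/\lambda+D_\theta^2\big).
\end{aligned}
$$
Suppose that $\omega_1,\dots,\omega_t\in\mathcal C$ and that the first $t-1$ projections had no effect. Summing over the first $t$ steps,
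$$
V(\omega'_{t+1})+2\zeta\sum_{k=1}^tg_k\le V(\omega_1)+H. \tag{4.2}
$$
Dropping the sum shows that $\omega'_{t+1}\in\mathcal C\subset\mathcal B_w\times\mathcal B_\theta$, so $\omega_{t+1}=\omega'_{t+1}$. By induction, all iterates lie in $\mathcal C$ and (4.2) holds for $t=T_2$. Now drop $V(\omega'_{T_2+1})$ and apply Jensen's inequality on $\mathcal C$. $\square$

## 5 Analysis of the full algorithm

### 5.1 Main result

We state the theorem with the constants of [12]. Its learning rate condition involves the following terms, where $L=\log(2d/\delta)$:
$$
S=\frac{16B_w^2+4D_w^2\zeta^2/\lambda}{T_1}\,B_\varphi^2\Big(L+\sqrt{L^2+2T_1L}\Big),
$$
$$
P(x)=20x\zeta\sqrt{T_2\big((\log\log(64exT_2\zeta^2))_++\log(2/\delta)\big)} .
$$
We read $(\log\log y)_+$ as $0$ for $y\le e$. As in [12], asymptotic notation hides the constants of Assumption 3.

**Theorem 5.1 (Suboptimality gap of E2TC; [12, Theorem 5.1]).** *Let Assumptions 1–5 hold and let $0<\delta<e^{-2.6}$. Suppose that $\varepsilon_w>0$ and the hyperparameters satisfy*
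$$
\varepsilon_w^2+\varepsilon_\theta^2<\varepsilon_c^2,\qquad
\Delta:=\varepsilon_w^2-2\varepsilon_0^2d-\tfrac12B_w^2\lambda>0, \tag{5.1}
$$
$$
4B_w^2\lambda+S+\zeta^2T_2\Big(\frac{D_w^2}\lambda+D_\theta\Big)+P(B_wD_w)+P(B_\theta D_\theta)<\varepsilon_c^2-\varepsilon_w^2-\varepsilon_\theta^2 . \tag{5.2}
$$
*There is a threshold $N_1=\Theta\big((1+\varepsilon_0^2d)\log(d/\delta)/(\lambda\Delta^2)\big)$ such that, for $T_1\ge N_1$, the following hold together with probability at least $1-10\delta$:*

1. $\|w_0-w^*\|_{\Sigma_0}<\varepsilon_w$.
2. $\omega_t\in\mathcal C$ *for* $t=1,\dots,T_2$.
3. *The averaged weights satisfy*
$$
\mathfrak R(\bar\omega)-\mathfrak R(\omega^*)<
\frac{\big(\sqrt{d(\varepsilon_0^2+\varepsilon_\delta)}+\varepsilon_\eta+\sqrt\lambda\|w^*\|\big)^2+\varepsilon_\theta^2}{2\zeta T_2}
+\frac{\zeta D_w^2}{2\lambda}+\frac{\zeta D_\theta^2}2+Q_\delta,
$$
*where*
$$
\varepsilon_\delta=4B_w^2B_\varphi^2\sqrt{\frac{\ell}{2T_1}},\qquad
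\varepsilon_\eta=2\sqrt{\frac{d\log6+\ell}{T_1}},\qquad
Q_\delta=(4B_wB_\varphi+2G)\sqrt{\frac{2\ell}{T_2}} .
$$

The proof substitutes Lemma 3.1 into Lemma 4.1 and compares constants. It is given in Appendix A.1, with the explicit threshold
$$
N_1=\frac{18D_w^4}{B_\varphi^2}\cdot\frac{(1+\varepsilon_0^2d)\log(d/\delta)}{\lambda\Delta^2}. \tag{5.3}
$$

The proof gives somewhat more than is stated. The failure probability is at most $6\delta$, and the numerator $(1+\varepsilon_0^2d)\log(d/\delta)$ in (5.3) can be replaced by $\ell$. Claim 3 holds with $\sqrt{\varepsilon_0^2+\varepsilon_\delta}$ in place of $\sqrt{d(\varepsilon_0^2+\varepsilon_\delta)}+\varepsilon_\eta$.

Two details of the statement appear to be misprints in [12]: one expects $D_\theta^2$ in the third term of (5.2), and a factor proportional to $B_\eta$ in $\varepsilon_\eta$. We have kept both as printed. Our proof uses only that these terms are nonnegative, so it covers the corrected statement too.

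### 5.2 Hyperparameters and regret

The two lemmas can also be tuned directly, without passing through (5.2). We convert risk to regret as in [12, Theorem 2.1], saving a factor of $\sqrt K$ by the Cauchy–Schwarz step familiar from $\varepsilon$-greedy algorithms [4].

**Corollary 5.2 (Regret).** *Let Assumptions 1–4 hold, and let $\Gamma=\varepsilon_c^2-\varepsilon_0^2-\varepsilon_\theta^2>0$. For $T\ge3$ and suitable hyperparameters, E2TC has regret $O(K^{2/5}T^{4/5}\log^{1/5}T)$. The hidden constant depends only on $\Gamma$ and the constants of Assumption 3.*

*Proof.* Choose
$$
\delta=\frac1T,\qquad \lambda=\frac{\Gamma}{3B_w^2},\qquad
T_1=\Big\lceil\frac{648B_w^2D_w^2\ell}{\Gamma^2}\Big\rceil,\qquad
\zeta=\frac{c}{\sqrt{T_2\ell}},
$$
where $c>0$ solves $c^2(D_w^2/\lambda+D_\theta^2)+4\sqrt2\,cG=\Gamma/3$. Each of $6\rho$, $\varepsilon_\lambda^2$ and $H$ is then at most $\Gamma/3$. On the event of Lemma 3.1, this gives $V(\omega_1)+H\le\varepsilon_c^2-\rho<1$. By Lemma 4.1, the suboptimality gap is at most $(2c)^{-1}\sqrt{\ell/T_2}$ with probability at least $1-6/T$.

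Let $h=f_{\bar\omega}-f_{\omega^*}$. A greedy action $a$ that differs from the optimal action $a^*$ loses at most
$$
|h(X_{t,a})|+|h(X_{t,a^*})|\le\Big(2\sum_{k=1}^Kh(X_{t,k})^2\Big)^{1/2}.
$$
Given $\bar\omega$, the right side has mean at most $\sqrt{2K(\mathfrak R(\bar\omega)-\mathfrak R(\omega^*))}$. No round loses more than $2B_wB_\varphi$, so the regret is at most
$$
2B_wB_\varphi(T_1+T_2+6)+T\sqrt{K/c}\,(\ell/T_2)^{1/4}.
$$
This remains true if the horizon ends during exploration. Take $T_2=\lceil K^{2/5}T^{4/5}\ell^{1/5}\rceil$. $\square$

This recovers the $\widetilde O((KT)^{4/5})$ bound of [12]. The absence of $d$ should be read with care, because (2.2) and $\operatorname{tr}\Sigma_0\le B_\varphi^2$ show that Assumption 4 already forces $d\le B_w^2B_\varphi^2/\varepsilon_c^2$.

## 6 Conclusion

The two exploration stages of E2TC fit together because they use the same matrix. Ridge regression makes the $\widehat\Sigma_\lambda$-distance to $w^*$ small, and preconditioning by $\widehat\Sigma_\lambda^{-1}$ makes this distance telescope along SGD. Once the analysis stays in this norm, three applications of Hoeffding's inequality suffice. A guarantee for singular feature covariances would be a natural next step. The example in Appendix A.2 suggests that it calls for a different projection in the algorithm.

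## A Appendix

### A.1 Proof of Theorem 5.1

Discarding nonnegative terms from (5.2) leaves
$$
4B_w^2\lambda+\zeta^2T_2D_w^2/\lambda+20\zeta G\sqrt{T_2\ell}<\varepsilon_c^2-\varepsilon_w^2-\varepsilon_\theta^2 . \tag{A.1}
$$
With (2.2), this gives $\sqrt\lambda\le B_\varphi/2$. From (5.3) and $D_w\ge4B_wB_\varphi^2$, we get
$$
s:=\sqrt{\frac{2\ell}{T_1}}\le\frac{B_\varphi\sqrt\lambda\,\Delta}{3D_w^2},\qquad
\rho=B_wD_ws\le\frac\Delta{24}. \tag{A.2}
$$
Since $\Delta<\varepsilon_c^2$, Lemma 3.1 applies, and we work on its event. By the definition of $\Delta$,
$$
\hat\varepsilon^2+\tfrac12\varepsilon_\lambda^2\le\varepsilon_0^2+5\rho+\tfrac12B_w^2\lambda<\varepsilon_w^2-\rho/2 . \tag{A.3}
$$

*Claim 1.* By (3.1), (3.2) and (A.3),
$$
(1-\gamma)\|w_0-w^*\|_{\Sigma_0}^2<\varepsilon_w^2-\rho/2\le(1-\gamma)\varepsilon_w^2 .
$$

*Claim 2.* Since $\ell>1$ and $\varepsilon_c\le B_\theta$, (A.1) gives $\zeta D_\theta\sqrt{T_2}\le B_\theta$. Hence $\zeta^2T_2D_\theta^2\le\zeta G\sqrt{T_2\ell}$. As $1+4\sqrt2<20$, the quantity $\frac12B_w^2\lambda+H$ is at most the left side of (A.1). Then (3.2) and (A.3) yield
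$$
V(\omega_1)+H<\varepsilon_w^2-\rho/2+\varepsilon_\theta^2+\tfrac12B_w^2\lambda+H<\varepsilon_c^2-\rho/2 .
$$
Lemma 4.1 now gives containment. The total failure probability is at most $6\delta$.

*Claim 3.* On the same event, Lemma 4.1 and (3.2) give
$$
\mathfrak R(\bar\omega)-\mathfrak R(\omega^*)\le
\frac{\hat\varepsilon^2+\varepsilon_\lambda^2+\varepsilon_\theta^2}{2\zeta T_2}
+\frac{\zeta D_w^2}{2\lambda}+\frac{\zeta D_\theta^2}2+2G\sqrt{\frac{2\ell}{T_2}} .
$$
The last term is strictly less than $Q_\delta$, so it remains to compare the numerators. Put $\sigma=\hat\varepsilon-\varepsilon_0=2B_wD_ws/\varepsilon_c$. We have $\varepsilon_0\le2B_\varphi\|w^*\|=2B_\varphi\varepsilon_\lambda/\sqrt\lambda$ and $\varepsilon_\lambda(\sigma-\varepsilon_\lambda)_+\le\sigma^2/4$. Using $\sqrt\lambda\le B_\varphi/2$ and then (A.2),
$$
\hat\varepsilon^2-\varepsilon_0^2-2\varepsilon_0\varepsilon_\lambda
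=\sigma^2+2\varepsilon_0(\sigma-\varepsilon_\lambda)
\le\frac{3B_\varphi\sigma^2}{2\sqrt\lambda}
\le2B_w^2B_\varphi^2s\,\frac{\Delta}{\varepsilon_c^2}\le\varepsilon_\delta .
$$
Thus $\hat\varepsilon^2+\varepsilon_\lambda^2\le\big(\sqrt{\varepsilon_0^2+\varepsilon_\delta}+\varepsilon_\lambda\big)^2$, which implies Claim 3. $\square$

### A.2 The inclusion in Assumption 4 is necessary

This example is not used in the proof. It shows that Theorem 5.1 fails if the ellipsoid may extend outside the domain, whether or not it is then intersected with the domain.

Let $X$ be uniform on $\{\pm1\}^3$, let the noise be zero, and take
$$
\varphi_\theta(x)=\big(x_1+\theta(x_2+x_3),\ \sqrt\lambda\,x_2\big),\qquad w^*=(1,0),\qquad\theta^*=0 .
$$
For $\lambda\le1$, Assumption 3 holds with $B_w=2$, $B_\theta=1$, $B_\varphi=4$ and $L_\varphi=2$. Writing $w=(y,z/\sqrt\lambda)$,
$$
\mathfrak R=(y-1)^2+(y\theta+z)^2+y^2\theta^2,\qquad
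\|w-w^*\|_{\Sigma_0}^2=(1+\theta_0^2)(y-1)^2+\big((y-1)\theta_0+z\big)^2 .
$$
Neither expression involves $\lambda$, and the Hessian of $\mathfrak R$ in $(y,z,\theta)$ is positive definite at $(1,0,0)$. We can therefore fix $\varepsilon_c<1/2$ so that the risk is convex on the whole ellipsoid, for all $\lambda$ and all $|\theta_0|\le1$.

Take $\theta_0=\varepsilon_c/10$, $\varepsilon_w=\varepsilon_c/2$, $T_2=2$ and $\delta=1/100$. Then $\varepsilon_0^2=2\theta_0^2$, and Assumption 5 holds. Fix a small $\lambda$, and let $T_1\to\infty$ and $\zeta\to0$. Conditions (5.1) and (5.2) eventually hold. By the law of large numbers,
$$
w_0\to\frac1{1+\lambda+3\theta_0^2/2}\Big(1,\ -\frac{\theta_0}{2\sqrt\lambda}\Big).
$$
For small $\lambda$, this point is outside $\mathcal B_w$, and its projection has first coordinate at most $4\sqrt\lambda/\theta_0<1/2$. Every point of the ellipsoid has $y>1/2$. So the second iterate lies outside the ellipsoid with probability tending to one, and Claim 2 fails.

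### A.3 External results

The following is the Euclidean case of [10, Theorem 3.5]. The result and the use of $\cosh$ come from that paper. We include a proof for completeness and claim no novelty for it. Taking $r=c\sqrt{2n\ell}$ gives (2.3).

**Lemma A.1 (Hoeffding's inequality for vector martingales).** *Let $M_t=\xi_1+\dots+\xi_t$, $M_0=0$, be a martingale in a Euclidean space with $\|\xi_t\|\le c$. For all $r>0$,*
$$
\mathbb P\Big[\max_{t\le n}\|M_t\|\ge r\Big]\le2e^{-r^2/(2nc^2)} .
$$

*Proof.* For $\alpha>0$, the function $F(z)=\cosh(\alpha\sqrt z)$ is increasing and convex on $[0,\infty)$, because its power series has nonnegative coefficients. Condition on the past, and put $m=\|M_{t-1}\|$ and $Z=m^2+c^2+2M_{t-1}^\top\xi_t\ge\|M_t\|^2$. The variable $Z$ lies in $[(m-c)^2,(m+c)^2]$, and its mean is the midpoint of this interval. Bounding $F$ by its chord,
$$
\mathbb E\big[\cosh(\alpha\|M_t\|)\mid\text{past}\big]
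\le\tfrac12\cosh\big(\alpha(m-c)\big)+\tfrac12\cosh\big(\alpha(m+c)\big)
=\cosh(\alpha m)\cosh(\alpha c).
$$
Since $\cosh(\alpha c)\le e^{\alpha^2c^2/2}$, the process $e^{-t\alpha^2c^2/2}\cosh(\alpha\|M_t\|)$ is a nonnegative supermartingale starting at $1$. The maximal inequality for such processes bounds the probability by $2e^{n\alpha^2c^2/2-\alpha r}$. Choose $\alpha=r/(nc^2)$. $\square$

## Bibliography

[1] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7(3):331–368, 2007.

[2] Y. Carmon and O. Hinder. Making SGD parameter-free. *COLT*, 2022. arXiv:2205.02160.

[3] G. Dasarathy, V. Gattani, and L. Jain. Stochastic linear bandits with partially observed actions. arXiv:2607.08971, 2026.

[4] D. J. Foster and A. Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730.

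[5] E. Gorbunov, M. Danilova, and A. Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. *NeurIPS*, 2020.

[6] D. Hsu, S. M. Kakade, and T. Zhang. Random design analysis of ridge regression. *Foundations of Computational Mathematics*, 14(3):569–600, 2014.

[7] T. Ko and X. Li. A local convergence theory for the stochastic gradient descent method in non-convex optimization with non-isolated local minima. arXiv:2203.10973, 2022.

[8] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

[9] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609, 2009.

[10] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

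[11] S. Smale and D.-X. Zhou. Learning theory estimates via integral operators and their approximations. *Constructive Approximation*, 26(2):153–172, 2007.

[12] M. Terekhov. *Contextual Bandit Optimization with Pre-Trained Neural Networks*. Master's thesis, ETH Zürich. arXiv:2501.06258, 2025.

[13] A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.
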